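\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\title{Subtensor Selection and Paving in the Spectral Norm:\\
Sharp Bounds for Tensors of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the spectral norm of a tensor can be reduced by passing to a subtensor. For matrices, the theorems of Bourgain--Tzafriri, Marcus--Spielman--Srivastava and Cai--Xu--Xu reduce the norm by a factor $\eps$ on index sets of density of order $\eps^2$, whatever the dimension. We show that these theorems fail for every order $m\ge3$, and we find the sharp bounds that replace them. For a zero-diagonal tensor of order $m$, size $d$ and norm one, the smallest norm of a principal subtensor of size $k$ is, in the worst case,
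\[
\Theta_m\Big(\min\Big\{1,\sqrt{k^{m-1}/(d\log k)}\Big\}\Big)
\qquad\text{for all } m\le k\le d .
\]
This also determines the number of blocks in the Kadison--Singer paving problem for tensors, up to a factor depending only on $m$, for all $d$ and all $\eps\le\eps_0(m)$. For cubic forms and fixed small $\eps$ the number is $\Theta(\sqrt{d/\log d})$. We further prove that large entries are the only obstruction. If $U$ is a random index set of density $\delta$, then all subtensors of $\cA$ inside $U$ simultaneously have norm at most a polylogarithmic factor times the sum of their own largest entry and $\sqrt\delta\,\|\cA\|_2$.
\end{abstract}

{\small\textbf{Mathematics Subject Classification:} 15A69, 15A60, 46B09, 05C65}

\section{Introduction}

Restricting an array to some of its indices is the most transparent way to simplify it, because the surviving entries keep their meaning. For matrices, the effect of a well chosen restriction on the spectral norm is understood in detail, and the method of interlacing polynomials gives bounds in which the dimension plays no role. For multiway arrays, or equivalently for multilinear forms, the spectral norm is not the largest root of a real-rooted characteristic polynomial in any known way, and it is NP-hard to compute \cite{HL}. In this paper we determine what becomes of the matrix theory when the number of modes is at least three.

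\subsection{Subtensor Selection and Paving}

A tensor $\cA=(a_{i_1\dots i_m})$ of order $m$ and size $d$ is a real array indexed by $[d]^m$, where $[d]:=\{1,\dots,d\}$. We identify it with an $m$-linear form. Its spectral norm is
\[
\|\cA\|_2:=\max\big\{|\cA(\x^1,\dots,\x^m)| : \|\x^1\|=\dots=\|\x^m\|=1\big\},
\]
where $\|\cdot\|$ is the Euclidean norm. We write $\|\cA\|_{\rm F}$ for the Frobenius norm and $\|\cA\|_{\max}$ for the largest absolute value of an entry. The subtensor indexed by $S_1\times\dots\times S_m$ is $\cA_{S_1,\dots,S_m}$, and $\cA_I:=\cA_{I,\dots,I}$ is a principal subtensor.

\begin{problem}[Subtensor Selection]\label{pr1}
Determine
\[
\mu_m(d,k):=\max_{\|\cA\|_2\le1}\ \min_{|S_1|=\dots=|S_m|=k}\|\cA_{S_1,\dots,S_m}\|_2 .
\]
\end{problem}

The case $m=2$ is the submatrix selection problem of Cai, Xu and Xu \cite{CXX}, which is our starting point. Their Theorem 1.4 gives $\mu_2(d,k)\le2\sqrt{k/d}$. It needs no hypothesis on the matrix, because each mode has its own index set. It is natural to ask whether this freedom is equally powerful when there are more modes.

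\subsubsection{Principal Subtensor Selection}

When all modes share one index set, the diagonal has to be excluded. We call $\cA$ \emph{zero-diagonal} if $a_{i_1\dots i_m}=0$ whenever two of the indices coincide.

\begin{problem}[Principal Subtensor Selection]\label{pr2}
Determine
\[
\nu_m(d,k):=\max\Big\{\min_{|I|=k}\|\cA_I\|_2 : \cA\text{ is zero-diagonal and }\|\cA\|_2\le1\Big\}.
\]
\end{problem}

Bourgain and Tzafriri \cite{BT} proved that $\nu_2(d,k)=O(\sqrt{k/d})$.

\subsubsection{Tensor Paving}

\begin{problem}[Tensor Paving]\label{pr3}
For a zero-diagonal tensor $\cA$, let $r(\cA,\eps)$ be the least number of blocks in a partition of $[d]$ such that $\|\cA_I\|_2\le\eps\|\cA\|_2$ for every block $I$. Determine the maximum $r_m(d,\eps)$ of $r(\cA,\eps)$ over all such tensors of order $m$ and size $d$.
\end{problem}

The statement $\sup_d r_2(d,\eps)<\infty$ is the paving form of the Kadison--Singer problem, solved by Marcus, Spielman and Srivastava \cite{MSS}.

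\subsection{Contributions}

Throughout, $c$ and $C$ are positive constants that depend only on $m$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. Our first theorem applies to every tensor and underlies our sharp upper bounds.

\begin{theorem}\label{thm-random}
Let $\cA$ have order $m\ge2$ and size $d$. Let $0<\delta\le1$ and $n\ge\max\{2,\delta d\}$. Let $U$ contain each element of $[d]$ independently with probability $\delta$. With probability at least $1-n^{-2}$, every nonempty $I\subset U$ satisfies
\[
\|\cA_I\|_{\max}\le\|\cA_I\|_2\le C(\log n)^{m^2}\Big(\|\cA_I\|_{\max}+\sqrt\delta\,\|\cA\|_2\Big).
\]
\end{theorem}

The set $I$ may be chosen after $U$ is known, and only the entries inside $I$ appear in the first term. Hence it is enough to sample at random and then avoid large entries.

\begin{remark}
The factor $\sqrt\delta$ cannot be improved. There are $\pm1$ tensors of norm $O(\sqrt d)$, by Lemma \ref{lem-norm} with $D=d$, and they satisfy $\|\cA_U\|_2\ge\sqrt{|U|}$. A growing factor in front is also necessary. If $\cA$ is a direct sum of all-ones tensors of size $\lfloor\log d/(2\log(1/\delta))\rfloor$ and $\delta$ is fixed, then $U$ is likely to contain a whole summand. We have not optimized the exponent $m^2$.
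\end{remark}

\subsubsection{Subtensor Selection}

Our main result solves Problem \ref{pr2} for all values of the parameters, with no logarithmic loss.

\begin{theorem}\label{thm-principal}
For $m\ge3$ and $m\le k\le d$,
\[
\nu_m(d,k)\asymp\min\Bigg\{1,\sqrt{\frac{k^{m-1}}{d\log k}}\Bigg\}.
\]
\end{theorem}

Thus the number of indices that can be kept while reducing the norm by a small constant factor is of order $(d\log d)^{1/(m-1)}$, in place of the order $d$ for matrices. Separate index sets do not change this answer.

\begin{theorem}\label{thm-partite}
Let $m\ge3$ and $2\le k\le d$. Then $\mu_m(d,k)\le C\sqrt{k^{m-1}/(d\log k)}$. If $k^{m-2}\ge11m\log d$, then
\[
\mu_m(d,k)\ge c\min\Big\{1,\sqrt{k^{m-1}/(d\log d)}\Big\}.
\]
\end{theorem}

Since $\mu_m\le1$, this gives the order of $\mu_m(d,k)$ whenever $k\ge d^a$ for a fixed $a>0$. For $k=d^{o(1)}$ the two bounds differ by the factor $\sqrt{\log d/\log k}$, and we do not close this gap.

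For comparison we record what matrix results give when they are applied one mode at a time.

\begin{prop}\label{prop-unfold}
Let $\cA$ have order $m$ and size $d$, let $1\le k\le d$ and put $\delta=k/d$. There are $k$-subsets $S_1,\dots,S_m$ such that
\[
\|\cA_{S_1,\dots,S_m}\|_2^2\le C\big(\delta^m\|\cA\|_2^2+\delta^{m-1}\|\cA\|_{\rm F}^2/d\big).
\]
\end{prop}

For $m=2$ this is \cite[Theorem 1.4]{CXX} up to a constant. As $\|\cA\|_{\rm F}^2\le d^{m-1}\|\cA\|_2^2$, it yields the powers of $k$ and $d$ in the upper bound of Theorem \ref{thm-partite}, but not the logarithm. The proof is in Appendix \ref{app-unfold}.

\subsubsection{Tensor Paving}

Let $\chi(\cA,\eps)$ be the least number of colors for $[d]$ such that no entry of absolute value greater than $\eps\|\cA\|_2$ has all its indices of one color.

\begin{theorem}\label{thm-paving}
Let $m\ge3$.
\begin{enumerate}
\item[\rm(i)] There is $\eps_0=\eps_0(m)>0$ such that, for all $d\ge1$ and $0<\eps\le\eps_0$,
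\[
r_m(d,\eps)\asymp\frac{d}{1+\big(\eps^2d\,\log(2+\eps^2d)\big)^{1/(m-1)}} .
\]
\item[\rm(ii)] Let $d\ge2$, $0<\eps\le1$ and $\lambda=C(\log d)^{m^2}$. Every zero-diagonal $\cA$ satisfies
\[
\chi(\cA,\eps)\le r(\cA,\eps)\le\lceil\lambda^2/\eps^2\rceil\cdot\chi(\cA,\eps/\lambda).
\]
\end{enumerate}
\end{theorem}

Part (i) shows that the Kadison--Singer theorem has no analogue in any order $m\ge3$. Part (ii) locates the failure for each individual tensor. In particular, if $\|\cA\|_{\max}\le\eps\|\cA\|_2/\lambda$, then $\eps^{-2}(\log d)^{O(1)}$ blocks suffice. We do not know whether a number of blocks independent of $d$ suffices in that case.

\begin{remark}
The maximum modulus of a homogeneous polynomial on the unit sphere equals the spectral norm of its symmetric tensor \cite{Ban}. Our examples for Theorem \ref{thm-principal} are supported on increasing index tuples, so symmetrizing them costs at most a factor $m!$. Theorems \ref{thm-principal} and \ref{thm-paving} therefore hold, lower bounds included, for restrictions of homogeneous multi-affine polynomials of degree $m$ to coordinate subspaces.
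\end{remark}

\subsection{Related Work}

\subsubsection{Submatrix Selection and Paving}

Row selection goes back to Kashin and Tzafriri (see \cite{RV}). Ravichandran and Srivastava \cite{RS} obtained $r_2(d,\eps)=O(\eps^{-2})$. Polynomial time proofs of the Kadison--Singer theorem have recently been found \cite{EJ,JSS,Kat}. Random submatrices are treated in \cite{BT,RV} and \cite[Section 5.2.2]{Tro}, with far better logarithmic factors than Theorem \ref{thm-random} gives for $m=2$ and $I=U$. For matrices with polylogarithmically small entries, Bourgain and Tzafriri \cite{BT} already obtained pavings with a bounded number of blocks.

\subsubsection{Tensors and Hypergraphs}

{\bf Restrictions and random tensors:}
Random subtensors have been studied in the cut norm \cite{ADKK}, and subtensors that retain a large rank are studied in \cite{BC,Kar}. Spectral norm bounds for tensors with independent entries appear in \cite{Boe,LP,NDT}. They do not apply to $\cA_U$, whose $d^m$ entries are driven by only $d$ random bits. For our lower bounds we need two estimates of the independent kind, Lemmas \ref{lem-norm} and \ref{lem-blow}. They are close to \cite{LP} and \cite{Boe} respectively, and the first uses a splitting in the manner of Kahn and Szemer\'edi \cite{FKS}. We prove the forms that we use.

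{\bf Independent sets:}
If one asks only that the \emph{entries} of $\cA_I$ be small, Problem \ref{pr2} becomes a question about independent sets in hypergraphs of bounded codegree. Its answer is known from \cite{AKPSS,DLR,KMV,LZ}, and it is the source of the logarithm in Theorem \ref{thm-principal}. From this literature we take the idea of removing short cycles by sampling \cite{DLR}, and the idea of blowing up a small example \cite{LZ}.

{\bf Our theorems and the earlier results:}
We know of no previous bounds for Problems \ref{pr1}--\ref{pr3} with $m\ge3$. The new point is that the entrywise answer is also the spectral answer. The proof of Theorem \ref{thm-random} combines Maurey's empirical method \cite{Pis} with a fingerprint argument in the spirit of Kleitman and Winston \cite{KW}. It works in every order because we count indices in the mode where the test vector has the largest support. The other test vectors then have to be thinned only by a logarithmic factor.

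\section{Preliminaries}

\subsection{Notations}

Logarithms are natural, and $\e_i$ is the $i$-th coordinate vector. A \emph{sign vector} is a nonzero vector with entries in $\{0,\pm1\}$. An element of $[d]^m$ is a \emph{cell}. Fixing $m-j$ indices of a tensor gives a \emph{slice} of order $j$. A slice of order one, or its set of cells, is a \emph{fiber}. Slices and subtensors of $\cA$ have spectral norm at most $\|\cA\|_2$. In particular this bounds the Euclidean norm of every fiber.

\subsection{Multilinear Algebra}

\begin{lemma}\label{lem-sign}
Let $\cF$ have order $j$ and size $d$, and let $N(\cF)$ be the maximum of $\cF(\x^1,\dots,\x^j)/\prod_l\|\x^l\|$ over sign vectors. Then $\|\cF\|_2\le(1+\log d)^{j/2}N(\cF)$.
\end{lemma}

\begin{proof}
Let $x_1^*\ge\dots\ge x_d^*$ be the absolute values of the entries of a unit vector $\x$, and put $x_{d+1}^*=0$. Then $\x=\sum_t(x_t^*-x_{t+1}^*)\mathbf f_t$, where $\mathbf f_t$ is the sign pattern of the $t$ largest entries. Moreover,
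\[
\sum_t(x_t^*-x_{t+1}^*)\sqrt t=\sum_tx_t^*(\sqrt t-\sqrt{t-1})\le\Big(\sum_{t\le d}\frac1t\Big)^{1/2}\le\sqrt{1+\log d}.
\]
Expand each argument of $\cF$ in this way.
\end{proof}

\begin{lemma}\label{lem-compare}
If $mk\le d$, then $\mu_m(d,k)\le m^m\nu_m(d,mk)$.
\end{lemma}

\begin{proof}
Let $\cA^\circ$ be $\cA$ with all entries that have a repeated index set to zero. Color $[d]$ uniformly at random with $m$ colors, and keep $a_{i_1\dots i_m}$ only if $i_l$ has color $l$ for every $l$. The result has norm at most $\|\cA\|_2$ and expectation $m^{-m}\cA^\circ$. So $\|\cA^\circ\|_2\le m^m\|\cA\|_2$. Take the best $mk$-set for $\cA^\circ$ and split it into disjoint $k$-sets $S_1,\dots,S_m$. On $S_1\times\dots\times S_m$ the tensors $\cA$ and $\cA^\circ$ agree.
\end{proof}

\subsection{Probability and Hypergraphs}

If $X$ is binomial with mean at most $\mu$ and $t\ge\mu$, then Chernoff's bound gives
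\begin{equation}\label{chernoff}
\Pr[X\ge t]\le(e\mu/t)^t .
\end{equation}
A hypergraph is \emph{linear} if two distinct edges share at most one vertex. A vertex set is \emph{independent} if it contains no edge. The next result is due to Duke, Lefmann and R\"odl, building on \cite{AKPSS}. It also follows from the coloring theorem of Frieze and Mubayi.

\begin{lemma}[\cite{DLR,FM}]\label{lem-indep}
For each $m\ge3$ there are $c_1,\Delta_1>0$ with the following property. If $\Delta\ge\Delta_1$, then every linear $m$-uniform hypergraph with $v$ vertices and maximum degree at most $\Delta$ has an independent set of size at least $c_1v(\log\Delta/\Delta)^{1/(m-1)}$.
\end{lemma}

In a $3$-uniform hypergraph, a \emph{loose $\ell$-cycle} consists of edges $\{v_i,u_i,v_{i+1}\}$, $i\in\mathbb Z/\ell\mathbb Z$, on $2\ell$ distinct vertices.

\begin{lemma}\label{lem-girth}
Let $G$ be a linear $m$-uniform hypergraph with $m\ge3$. If $m=3$, assume that $G$ has no loose $3$-cycle and no loose $4$-cycle. Let $\cB$ have entry $1$ at $(i_1,\dots,i_m)$ if $\{i_1,\dots,i_m\}$ is an edge, and $0$ otherwise. Then $\|\cB\|_2\le m!$.
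\end{lemma}

\begin{proof}
Let $m\ge4$. Any two coordinates of a cell in the support of $\cB$ determine the cell up to $(m-2)!$ choices. For unit vectors, the Cauchy--Schwarz inequality gives
\[
|\cB(\x^1,\dots,\x^m)|\le\Big(\sum b_{i_1\dots i_m}(x^1_{i_1}x^2_{i_2})^2\Big)^{1/2}\Big(\sum b_{i_1\dots i_m}(x^3_{i_3}x^4_{i_4})^2\Big)^{1/2}\le(m-2)! .
\]

Let $m=3$, and call two vertices adjacent if they lie in a common edge. Every triangle of this graph is an edge of $G$, since otherwise linearity would produce a loose $3$-cycle. So no adjacent pair lies in two triangles. Suppose that $v_1v_2v_3v_4$ is a $4$-cycle of the graph, covered by edges $\{v_i,u_i,v_{i+1}\}$. A chord would lie in two triangles, so no $u_i$ is on the cycle. If two of the $u_i$ were equal to $u$, then $u$ would be adjacent to three consecutive vertices of the cycle, and again some pair would lie in two triangles. Thus we have a loose $4$-cycle, a contradiction. Hence two distinct vertices have at most one common neighbor. For unit vectors $\y,\z$,
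\[
\|\cB(\cdot,\y,\z)\|^2=\sum_{i,j,l,j',l'}b_{ijl}\,b_{ij'l'}\,y_jz_ly_{j'}z_{l'} .
\]
In a nonzero term, $j=j'$ if and only if $l=l'$. These terms sum to at most $\sum_{j,l}y_j^2z_l^2=1$. Each remaining term is determined by $(j,j')$, and also by $(l,l')$. By the Cauchy--Schwarz inequality they sum to at most $1$. So $\|\cB\|_2\le\sqrt2$.
\end{proof}

\section{Subtensors of a Random Sample: Proof of Theorem \ref{thm-random}}

We prove a more general statement. It will later let us remove the large entries of a tensor, although doing so can increase the spectral norm greatly.

\begin{prop}\label{prop-random}
Let $\cA,\delta,n,U$ be as in Theorem \ref{thm-random}. Let $\cE=\cA-\cH$, where every fiber of the fixed tensor $\cH$ has $\ell_1$-norm at most $h$. With probability at least $1-n^{-2}$, every nonempty $I\subset U$ satisfies
\[
\|\cE_I\|_2\le C(\log n)^{m^2}\big(\|\cE_I\|_{\max}+\tau_I\big),\qquad
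\tau_I:=\sqrt\delta\,\|\cA\|_2+\delta h|I|^{(m-2)/2}.
\]
\end{prop}

We first isolate the only property of $U$ that is needed. Put
\[
K:=32m^2\log(3^mn).
\]
A \emph{fingerprint} consists of a mode $l\in[m]$, an integer $s>K$, and sign vectors $\y^j\in\mathbb R^d$ for $j\ne l$, each with at most $4ms/K$ nonzero entries. Let $W$ be the union of their supports, so that $|W|\le4m^2s/K\le s/4$. Define
\begin{equation}\label{def-f}
f(i):=\frac{|\cE(\y^1,\dots,\y^{l-1},\e_i,\y^{l+1},\dots,\y^m)|}{\prod_{j\ne l}\|\y^j\|},\qquad i\in[d].
\end{equation}
Let $\Gamma$ consist of the $\min\{d,\lfloor s/(32\delta)\rfloor\}$ indices with the largest values of $f$, ties being broken by the order of $[d]$. Neither $W$ nor $\Gamma$ depends on $U$. We call $U$ \emph{regular} if $|U|\le2n^3$ and $|U\cap\Gamma|<s/2$ for every fingerprint with $W\subset U$.

\begin{lemma}\label{lem-regular}
The set $U$ is regular with probability at least $1-n^{-2}$.
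\end{lemma}

\begin{proof}
By Markov's inequality, $|U|>2n^3$ has probability at most $n^{-2}/2$. If a fingerprint violates regularity, then $W\subset U$ and $|U\cap(\Gamma\setminus W)|\ge s/4$. These events are independent. By \eqref{chernoff}, both hold with probability at most $\delta^{|W|}(e/8)^{s/4}\le\delta^{|W|}e^{-s/4}$. For fixed $l$ and $s$, the sum of $\delta^{|W|}$ over all fingerprints is at most
\[
\sum_{v\le4m^2s/K}\binom dv3^{mv}\delta^v\le e\,(3^mn)^{4m^2s/K}=e^{1+s/8}.
\]
So a violation has probability at most $em\sum_{s>K}e^{-s/8}\le9em\,(3^mn)^{-4m^2}\le n^{-2}/2$.
\end{proof}

The next lemma is deterministic. It compares slices of consecutive orders.

\begin{lemma}\label{lem-step}
Let $U$ be regular and $\emptyset\ne I\subset U$. Let $\sigma_j$ be the largest spectral norm of a slice of $\cE_I$ of order $j$, with $\sigma_0:=\|\cE_I\|_{\max}$. Then
\[
\sigma_j\le CK^m(\sigma_{j-1}+\tau_I),\qquad 1\le j\le m .
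\]
\end{lemma}

\begin{proof}
Let $\cF$ be a slice that attains $\sigma_j$, and put $N=N(\cF)$. Since $1+\log|I|\le K$, Lemma \ref{lem-sign} gives $\sigma_j\le K^{m/2}N$. We may assume that
\begin{equation}\label{N-large}
N>8(2K)^{m/2}\sigma_{j-1},
\end{equation}
and it then suffices to prove $N\le CK^{m/2}\tau_I$.

\emph{Step 1: an extremal tuple.}
Let sign vectors $\x^1,\dots,\x^j$ attain $N$. Let their supports be $X_l\subset I$, of sizes $s_l$. Relabel the modes so that $s:=s_1$ is the largest size, and put $P=\prod_{l\ge2}\sqrt{s_l}$. If we delete a coordinate $i\in X_1$ from $\x^1$, the value of $\cF$ drops from $NP\sqrt s$ to at most $NP\sqrt{s-1}$. Hence
\begin{equation}\label{each-i}
|\cF(\e_i,\x^2,\dots,\x^j)|\ge\frac{NP}{2\sqrt s}\qquad\text{for every }i\in X_1 .
\end{equation}
The left side is at most $\sigma_{j-1}P$. Together with \eqref{N-large}, this forces $s>K$.

\emph{Step 2: thinning.}
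Put $t=s/K>1$ and $q_l=\min\{1,t/s_l\}$ for $2\le l\le j$. Since $s_l\le s$, we have $q_l\ge1/K$. Form $\y^l$ by keeping each coordinate of $\x^l$ with probability $q_l$, all choices being independent. Write $\y^l/q_l=\x^l+\mathbf w^l$. The coordinates of $\mathbf w^l$ are independent and centered, have variance at most $K$, and vanish outside $X_l$. Also $\mathbf w^l=0$ unless $s_l>t$. For $i\in X_1$ let
\[
Z_i:=\cF(\e_i,\x^2+\mathbf w^2,\dots,\x^j+\mathbf w^j),\qquad\text{so that}\qquad \E Z_i=\cF(\e_i,\x^2,\dots,\x^j).
\]
By multilinearity, $Z_i-\E Z_i$ is a sum of uncorrelated terms. They are indexed by the nonempty sets $B\subset\{l\ge2:s_l>t\}$ of modes in which $\mathbf w^l$ is chosen. Fix $l_0\in B$ and average over $\mathbf w^{l_0}$ first. Since $\cF(\e_i,\cdot,\dots,\cdot)$ has norm at most $\sigma_{j-1}$, the second moment of the term is at most
\[
K\sigma_{j-1}^2\prod_{l\in B\setminus\{l_0\}}\E\|\mathbf w^l\|^2\prod_{l\ge2,\ l\notin B}s_l
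\le\frac{K^{m-1}\sigma_{j-1}^2P^2}{s_{l_0}}\le\frac{K^m\sigma_{j-1}^2P^2}{s}.
\]
There are fewer than $2^{m-1}$ terms. By Chebyshev's inequality, \eqref{N-large} and \eqref{each-i}, the inequality
\begin{equation}\label{good-i}
|Z_i|\ge NP/(4\sqrt s)
\end{equation}
fails with probability at most $1/8$. So, with probability at least $3/4$, it holds for at least $s/2$ indices $i\in X_1$. By Markov's inequality, with probability at least $3/4$ we also have $\|\y^l\|^2\le4mq_ls_l\le4mt$ for all $l$. Fix an outcome with both properties. By \eqref{good-i}, no $\y^l$ is zero.

\emph{Step 3: leaving the sample.}
The vectors $\y^2,\dots,\y^j$, the coordinate vectors that define the slice $\cF$, and the integer $s$ form a fingerprint with $W\subset I\subset U$. Every index that satisfies \eqref{good-i} has
\[
f(i)=|Z_i|\prod_{l=2}^j\frac{q_l}{\|\y^l\|}\ge\frac{N}{4\sqrt s}\prod_{l=2}^j\sqrt{\frac{q_l}{4m}}\ge\eta:=\frac{N}{4\sqrt s\,(4mK)^{(m-1)/2}} .
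\]
At least $s/2$ such indices lie in $U$, so by regularity one of them is outside $\Gamma$. By the definition of $\Gamma$, more than $s/(32\delta)$ indices of $[d]$ satisfy $f(i)\ge\eta$.

Define $f_{\cA}$ and $f_{\cH}$ by \eqref{def-f} with $\cA$ and $\cH$ in place of $\cE$. Then $f\le f_{\cA}+f_{\cH}$ and $\sum_if_{\cA}(i)^2\le\|\cA\|_2^2$. Each vector of the fingerprint has at most $s$ nonzero entries, so $\sum_if_{\cH}(i)\le hs^{(m-1)/2}$. Counting the indices at which $f_{\cA}$ or $f_{\cH}$ is at least $\eta/2$, we get
\[
\frac{s}{32\delta}\le\frac{4\|\cA\|_2^2}{\eta^2}+\frac{2hs^{(m-1)/2}}{\eta}.
\]
Therefore $\eta\sqrt s\le16\sqrt\delta\,\|\cA\|_2+128\,\delta hs^{(m-2)/2}\le128\tau_I$, and $N\le CK^{m/2}\tau_I$ follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-random} and Theorem \ref{thm-random}]
By Lemma \ref{lem-regular} we may assume that $U$ is regular. Applying Lemma \ref{lem-step} for $j=1,\dots,m$ gives $\|\cE_I\|_2=\sigma_m\le CK^{m^2}(\sigma_0+\tau_I)$, and $K\le C\log n$. This proves the proposition. The case $\cH=0$ is the upper bound in the theorem, and the lower bound is immediate.
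\end{proof}

\section{Subtensors with Small Spectral Norm: Upper Bounds in Theorems \ref{thm-principal} and \ref{thm-partite}}

We sample slightly more than $k$ indices. Proposition \ref{prop-random} controls the small entries with room to spare. The other entries form a hypergraph with few short cycles, on which Lemma \ref{lem-girth} loses only a constant.

\begin{proof}[Proof of the upper bounds]
Let $\cA$ be zero-diagonal with $\|\cA\|_2\le1$. A uniformly random $k$-set $I$ has $\E\|\cA_I\|_{\rm F}^2\le(k/d)^md^{m-1}=k^m/d$. This proves the upper bound in Theorem \ref{thm-principal} for bounded $k$. We fix a constant $M=M(m)\ge1$ below, and assume that $k$ is large in terms of $m$ and $M$. Put
\[
\eps:=M\sqrt{\frac{k^{m-1}}{d\log k}},\qquad R:=k^{1/(8m)},\qquad n:=Rk,\qquad\delta:=\frac nd,\qquad\theta:=\frac\eps R .
\]
We may assume $\eps\le1$. Then $d\ge k^2/\log k\ge n$, so $\delta\le1$. Let $U$ be the random set of density $\delta$. With probability $1-o(1)$ as $k\to\infty$, we have $n/2\le|U|\le2n$.

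\emph{Step 1: entries up to $\theta$.}
Let $\cH$ consist of the entries of $\cA$ of absolute value greater than $\theta$, and let $\cE=\cA-\cH$. The fibers of $\cA$ have Euclidean norm at most one, so those of $\cH$ have $\ell_1$-norm at most $h=1/\theta$. Since $m\ge3$,
\[
\frac{\delta(2n)^{(m-2)/2}}{\theta^2}\le2^mR^{m/2+2}k^{1-m/2}\log k\le1 .
\]
In particular $\sqrt\delta\le\theta$, and $\tau_I\le2\theta$ whenever $|I|\le2n$. By Proposition \ref{prop-random}, with probability $1-o(1)$,
\begin{equation}\label{light}
\|\cE_U\|_2\le3C(\log n)^{m^2}\theta\le\eps .
\end{equation}

\emph{Step 2: entries above $\theta$.}
Let $G$ be the $m$-uniform hypergraph whose edges are the index sets of the nonzero entries of $\cH$. A fiber of $\cH$ has at most $\theta^{-2}$ nonzero entries, so every $(m-1)$-set lies in at most $D:=m!\,\theta^{-2}$ edges. Note that
\[
n^{m-1}D/d\le m!\,R^{m+1}\log k\le R^{m+2}.
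\]
For $2\le j\le m-1$, at most $2^md^{2m-2-j}D^2$ pairs of edges share exactly $j$ vertices. The expected number of them inside $U$ is at most $2^mn^{2m-j}(D/d)^2\le2^mR^{2(m+2)}$. If $m=3$, there are at most $d^\ell D^\ell$ loose $\ell$-cycles. The expected number inside $U$ is at most $(n^2D/d)^\ell\le R^{\ell(m+2)}$. Since $R^{4(m+2)}\le k^{5/6}$, with probability $1-o(1)$ the set $U$ contains at most $n/8$ such pairs and cycles with $\ell\in\{3,4\}$. Delete one vertex from each.

\emph{Step 3: entries above $\eps$.}
Let $G'\subset G$ consist of the index sets of entries of absolute value greater than $\eps$. It has at most $d^{m-1}/\eps^2$ edges. The expected number inside $U$ is at most $n\Delta$, where
\[
\Delta:=R^{m-1}\log k/M^2\ge R .
\]
With probability at least $3/4$ there are at most $4n\Delta$ of them. Then at most $n/8$ vertices of $U$ lie in more than $32m\Delta$ of these edges. Delete these vertices too.

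Fix $U$ for which all the above events hold, and let $V$ be the remaining set. Then $|V|\ge n/4$, and the restriction of $G$ to $V$ satisfies the hypotheses of Lemma \ref{lem-girth}. By Lemma \ref{lem-indep}, the restriction of $G'$ to $V$ has an independent set of size at least
\[
\frac{c_1n}{4}\Big(\frac{\log R}{32m\Delta}\Big)^{1/(m-1)}=\frac{c_1k}{4}\Big(\frac{M^2}{256m^2}\Big)^{1/(m-1)}.
\]
Choose $M$ so that this is at least $k$, and let $I$ be an independent set of size $k$. The entries of $\cH_I$ have absolute value at most $\eps$ and sit on edges of $G$. Lemma \ref{lem-girth} gives $\|\cH_I\|_2\le m!\,\eps$. With \eqref{light} we obtain $\|\cA_I\|_2\le(m!+1)\eps$, as required.

For Theorem \ref{thm-partite}, apply Lemma \ref{lem-compare} if $mk\le d$. If $mk>d$, then $k^{m-1}/(d\log k)\ge1/m$ and the bound is trivial.
\end{proof}

\section{Tensors without Small Subtensors: Lower Bounds in Theorems \ref{thm-principal} and \ref{thm-partite}}

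We construct tensors with entries in $\{0,\pm1\}$ and small norm, such that every subtensor of size $k$ has a nonzero entry. A \emph{signing} of a set of cells is a tensor with entries $\pm1$ on that set and $0$ elsewhere. A \emph{$k$-box} is a product of $m$ sets of size $k$. For $1\le D\le d$, let $\Omega$ contain each cell of $[d]^m$ independently with probability $p=D/d$.

\begin{lemma}\label{lem-hit}
Let $m\ge3$, $2\le k\le d$, $k^{m-2}\ge11m\log d$ and $D=\max\{1,\,4md\log d/k^{m-1}\}$. Let $\Omega'$ be a maximal subset of $\Omega$, chosen by a fixed rule, with at most $g:=\lceil8mD\rceil$ cells in each fiber. With probability at least $3/4$, the set $\Omega'$ meets every $k$-box.
\end{lemma}

\begin{proof}
Fix a $k$-box $Q$. It meets $mk^{m-1}$ fibers. Call one of them blocked if it has at least $g$ cells in $\Omega\setminus Q$. By Markov's inequality this has probability at most $1/(8m)$. The parts of these fibers outside $Q$ are disjoint, so the events are independent of each other and of $\Omega\cap Q$. By \eqref{chernoff}, the probability that at least $k^{m-1}/2$ fibers are blocked is at most $(e/4)^{k^{m-1}/2}\le d^{-2mk}$.

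Otherwise at least $k^m/2$ cells of $Q$ lie on no blocked fiber. The probability that $\Omega$ contains none of them is at most $e^{-pk^m/2}\le d^{-2mk}$. If $\Omega$ contains one and $\Omega'\cap Q=\emptyset$, then that cell can be added to $\Omega'$, contradicting maximality. Finally, there are at most $d^{mk}$ boxes, and $2d^{-mk}\le1/4$.
\end{proof}

\begin{lemma}\label{lem-norm}
Let $1\le D\le d$. Let $\Theta\subset\Omega$ be a function of $\Omega$ with at most $9mD$ cells in each fiber. With probability at least $3/4$ over $\Omega$ and the signs, a uniformly random signing of $\Theta$ has spectral norm at most $C\sqrt D$.
\end{lemma}

\begin{proof}
See Appendix \ref{app-norm}.
\end{proof}

\begin{lemma}\label{lem-blow}
Partition $[d]$ into $N$ classes of size at most $b$. Let $\Sigma\subset[N]^m$ have at most $g$ cells in each fiber. Let $\Theta\subset[d]^m$ be a set of cells whose tuples of classes belong to $\Sigma$. Then some signing of $\Theta$ has spectral norm at most $C(\sqrt{bg}+\sqrt N)$.
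\end{lemma}

\begin{proof}
See Appendix \ref{app-blow}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm-partite}]
Apply Lemmas \ref{lem-hit} and \ref{lem-norm} with $\Theta=\Omega'$. We obtain a tensor of norm at most $C\sqrt D$ with an entry $\pm1$ in every $k$-box. Hence $\mu_m(d,k)\ge c/\sqrt D$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm-principal}]
Call a cell increasing if $i_1<\dots<i_m$. Any signing of a set $\Theta$ of increasing cells is zero-diagonal. It suffices to find such a set that meets $I^m$ for every $k$-set $I$ and has a signing of squared norm at most $C\max\{1,\,d\log k/k^{m-1}\}$.

For bounded $k\ge m$, take all increasing cells and use Lemma \ref{lem-norm} with $D=d$. Now let $k$ be large in terms of $m$. Put $k'=\lfloor k/m^2\rfloor$ and $N=k^{m-1}$. Observe that if $J$ is a set of at least $mk'$ integers, then $J^m$ contains a $k'$-box of increasing cells, obtained by cutting $J$ into consecutive pieces.

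\emph{Case 1: $N^2\ge d$.}
Here $\log d\le2m\log k$, so Lemma \ref{lem-hit} applies to $(d,k')$, with $D\le C\max\{1,\,d\log k/k^{m-1}\}$. Let $\Theta$ consist of the increasing cells of $\Omega'$. With positive probability the conclusions of Lemmas \ref{lem-hit} and \ref{lem-norm} both hold. By the observation, $\Theta$ is as required.

\emph{Case 2: $N^2<d$.}
Apply Lemma \ref{lem-hit} to $(N,k')$, and add the cells $(u,\dots,u)$ for $u\in[N]$. This gives $\Sigma\subset[N]^m$ that meets every $k'$-box and has at most $C\log k$ cells in each fiber. Cut $[d]$ into $N$ consecutive classes of size at most $2d/N$. Let $\Theta$ consist of all increasing cells whose tuples of classes belong to $\Sigma$. A $k$-set $I$ either has $m$ elements in one class or meets at least $mk'$ classes. In both cases $I^m$ meets $\Theta$. Since $N<d/N$, Lemma \ref{lem-blow} gives a signing of squared norm at most $Cd\log k/N$.
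\end{proof}

\section{Tensor Paving: Proof of Theorem \ref{thm-paving}}

\begin{proof}[Proof of Theorem \ref{thm-paving}]
(i) Put $\kappa(t):=1+\big(\eps^2t\log(2+\eps^2t)\big)^{1/(m-1)}$. For large $z$, the solution $k$ of $k^{m-1}/\log k=z$ has order $(z\log z)^{1/(m-1)}$. Theorem \ref{thm-principal} therefore has the following two consequences, where $\eps_0$ is half of its lower constant.
\begin{enumerate}
\item[(a)] A zero-diagonal tensor of size $t$ and norm at most one has a principal subtensor of norm at most $\eps$ and size at least $c\kappa(t)$. When $\eps^2t$ is bounded, a single index suffices.
\item[(b)] Some zero-diagonal tensor of size $d$ and norm at most one has no principal subtensor of norm at most $\eps$ and size greater than $C\kappa(d)$.
\end{enumerate}
Statement (b) gives $r_m(d,\eps)\ge cd/\kappa(d)$. For the upper bound, normalize $\|\cA\|_2=1$ and apply (a) repeatedly to the indices not yet covered. Suppose that a block of size $k$ is removed when $u$ indices remain. As $\kappa$ is increasing, $\sum_{t=u-k+1}^u1/\kappa(t)\ge k/\kappa(u)\ge c$. So the number of blocks is at most $C\sum_{t\le d}1/\kappa(t)$. Since $m\ge3$, for $t\le d$ we have
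\[
\frac{\kappa(d)}{\kappa(t)}\le\Big(\frac dt\Big(1+2\log\frac dt\Big)\Big)^{1/2}\le C\Big(\frac dt\Big)^{2/3}.
\]
Summing over $t$ bounds the number of blocks by $Cd/\kappa(d)$.

(ii) The first inequality holds because $\|\cA_I\|_{\max}\le\|\cA_I\|_2$. For the second, let $\lambda$ be twice the factor in Theorem \ref{thm-random} for $n=d$, and put $q=\lceil\lambda^2/\eps^2\rceil$. If $q\ge d$, use singletons. Otherwise assign the indices independently and uniformly to $q$ classes. Each class is a random set of density $1/q$. Since $qd^{-2}<1$, for some assignment the conclusion of Theorem \ref{thm-random} holds in every class. Intersect these classes with the color classes of a coloring that attains $\chi(\cA,\eps/\lambda)$. Each resulting block $I$ satisfies
\[
\|\cA_I\|_2\le\frac\lambda2\Big(\frac\eps\lambda+\frac1{\sqrt q}\Big)\|\cA\|_2\le\eps\|\cA\|_2 .\qedhere
\]
\end{proof}

\appendix
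\section{Appendix}

\subsection{Proof of Lemma \ref{lem-norm}}\label{app-norm}

Let $\cA$ be the random signing.

\emph{Discretization.}
Put $J=\lfloor\log_2d\rfloor$. A \emph{profile} consists of a partition $[d]=X_0\cup\dots\cup X_J$ with $|X_a|=2^a$ for $a<J$, and a vector $\x$ with $|x_i|=\gamma_a$ on $X_a$, where
\[
\gamma_a\in2^{-a}\mathbb Z\cap[0,1]\qquad\text{and}\qquad\sum_a2^a\gamma_a^2\le16 .
\]
Note that $|X_J|\le2^J$, so $\|\x\|^2\le16$.

Every unit vector $\y$ is a convex combination of profile vectors. To see this, fill $X_0,X_1,\dots$ in decreasing order of $|y_i|$, and let $\beta_a=\max_{i\in X_a}|y_i|$. Comparing $\beta_a$ with the entries on $X_{a-1}$ gives $\sum_a2^a\beta_a^2\le3$. Round $\beta_a$ up to a multiple $\gamma_a$ of $2^{-a}$. Then $\sum_a2^a\gamma_a^2\le(\sqrt3+\sqrt2)^2\le16$, and $\y$ lies in a box whose vertices are profile vectors. So it suffices to bound $\cA$ on tuples of profiles.

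Put $u_a=2^a/d\le1$ and $h_a=2^a\log(e/u_a)\ge2^a$. The \emph{$a$-prefix} of a profile consists of $X_0,\dots,X_a$ and the entries of $\x$ on these sets. The number of $a$-prefixes is at most
\[
\prod_{b\le a}(4ed/2^b)^{2^b}\le(8e/u_a)^{2^{a+1}}\le e^{7h_a}.
\]

\emph{Splitting the cells.}
Consider profiles $\x^1,\dots,\x^m$, with parts $X_a^l$ and values $\gamma_a^l$. The $l$-th coordinate of a cell $\omega$ has level $a$ if $\omega_l\in X_a^l$. Let $Q_{l,a}$ be the set of cells whose largest level is $a$ and is first attained in mode $l$. For $\omega\in Q_{l,a}$ put $v_\omega=\prod_{j\ne l}x^j_{\omega_j}$. Then
\[
\sum_{\omega\in Q_{l,a}}v_\omega^2\le16^m2^a .
\]
Call $\omega\in Q_{l,a}$ \emph{big} if $v_\omega^2>pu_a^{-1/2}$, and \emph{small} otherwise. The set $Q_{l,a}$, the values $v_\omega$ on it and this classification depend only on the $a$-prefixes. Let $M=M(m)$ be large.

The number of big cells of $Q_{l,a}$ in $\Omega$ is binomial with mean at most $16^m2^au_a^{1/2}$. By \eqref{chernoff}, it exceeds $M2^a$ with probability at most $e^{-Mh_a/2}$.

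For the small cells, put
\[
Z_{l,a}:=\sum_{\omega\in Q_{l,a}\text{ small}}a_\omega\,\mathrm{sign}(x^l_{\omega_l})\,v_\omega
\qquad\text{and}\qquad t:=u_a^{1/4}/\sqrt p .
\]
Then $|tv_\omega|\le1$ on the small cells. We average over the signs, use $\Theta\subset\Omega$, and then average over $\Omega$. Since $\cosh z-1\le z^2$ for $|z|\le1$, we get
\[
\E e^{\pm tZ_{l,a}}\le\prod_{\omega\in Q_{l,a}\text{ small}}\big(1+p(\cosh(tv_\omega)-1)\big)\le\exp(pt^216^m2^a)\le\exp(16^mh_a).
\]
So $|Z_{l,a}|>Mh_a/t$ has probability at most $2e^{-Mh_a/2}$.

For large $M$ we have $3m\sum_ae^{(7m-M/2)h_a}\le1/4$. Hence, with probability at least $3/4$, neither of the two bad events occurs for any $l$, any $a$ and any tuple of $a$-prefixes.

\emph{Summation.}
On this event, since $\gamma_a^l\le4\cdot2^{-a/2}$, the small cells contribute to $|\cA(\x^1,\dots,\x^m)|$ at most
\[
\sum_{l,a}\gamma_a^l|Z_{l,a}|\le4mM\sqrt D\sum_au_a^{1/4}\log(e/u_a)\le C\sqrt D .
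\]
For fixed $l$, the Cauchy--Schwarz inequality and the bound on the fibers of $\Theta$ show that the big cells contribute at most
\[
\Big(\sum_aM2^a(\gamma_a^l)^2\Big)^{1/2}\Big(\sum_{\omega\in\Theta}\prod_{j\ne l}(x^j_{\omega_j})^2\Big)^{1/2}\le(16M)^{1/2}\big(9mD\cdot16^{m-1}\big)^{1/2}.
\]
Summing over $l$ gives $\|\cA\|_2\le C\sqrt D$.\qed

\subsection{Proof of Lemma \ref{lem-blow}}\label{app-blow}

Let $\mathcal G$ have independent standard Gaussian entries on $\Theta$ and zeros elsewhere. By Jensen's inequality, the expected norm of a random signing is at most $\sqrt{\pi/2}\,\E\|\mathcal G\|_2$. We bound the latter with the Sudakov--Fernique inequality and Gaussian concentration \cite{Ver}.

Write $\x_u$ for the part of $\x$ on the class $u$. For a unit vector $\x$, round each $\|\x_u\|$ up to a multiple $\alpha_u$ of $N^{-1/2}$. Then $\|\alpha\|\le2$, so $\sqrt N\alpha$ is a nonnegative integer vector with sum at most $2N$. There are at most $\binom{3N}{N}\le8^N$ possibilities for $\alpha$.

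Fix $m$ such vectors $\alpha^1,\dots,\alpha^m$. Let $Z$ be the maximum of $\mathcal G(\x^1,\dots,\x^m)$ subject to $\|\x_u^l\|\le\alpha_u^l$ for all $l$ and $u$. Define $w_u^l\ge0$ by
\[
(w_u^l)^2:=\sum_{\omega\in\Sigma,\ \omega_l=u}\ \prod_{j\ne l}(\alpha^j_{\omega_j})^2,\qquad\text{so that}\qquad\sum_u(w_u^l)^2\le4^{m-1}g .
\]
For two feasible tuples, telescoping over the modes in each block $\omega\in\Sigma$ gives
\[
\E\big(\mathcal G(\x^1,\dots,\x^m)-\mathcal G(\y^1,\dots,\y^m)\big)^2\le m\sum_{l,u}(w_u^l)^2\|\x_u^l-\y_u^l\|^2 .
\]
The right side is the squared increment of the process $\sqrt m\sum_{l,u}w_u^l\langle\mathbf g_u^l,\x_u^l\rangle$, where the $\mathbf g_u^l$ are independent standard Gaussian vectors. By the Sudakov--Fernique inequality,
\[
\E Z\le\sqrt{mb}\sum_{l,u}w_u^l\alpha_u^l\le C\sqrt{bg}.
\]
Moreover, $Z$ is a $2^m$-Lipschitz function of the entries of $\mathcal G$. By Gaussian concentration, taking the maximum over the at most $8^{mN}$ choices of $\alpha^1,\dots,\alpha^m$ adds at most $C\sqrt N$ to this bound.\qed

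\subsection{Proof of Proposition \ref{prop-unfold}}\label{app-unfold}

We use the theorem of Kashin and Tzafriri (see \cite[Section 1.3]{RV}) in the following form. Given $n\ge k$ vectors $\mathbf v_i$, some $k$-set $S$ satisfies
\[
\Big\|\sum_{i\in S}\mathbf v_i\mathbf v_i^{\rm T}\Big\|_2\le C\Big(\frac kn\Big\|\sum_i\mathbf v_i\mathbf v_i^{\rm T}\Big\|_2+\frac1n\sum_i\|\mathbf v_i\|^2\Big).
\]
We may assume $k\le d/2$. Let $\cB\ne0$ be a tensor with a mode of size $d$, and let $\mathbf t_1,\dots,\mathbf t_d$ be its slices along that mode, written as vectors. Put $F=\|\cB\|_{\rm F}^2$ and $\mathbf G=\delta\sum_i\mathbf t_i\mathbf t_i^{\rm T}+(F/d)\mathbf I$. At least $d/2$ indices satisfy $\|\mathbf t_i\|^2\le2F/d$. Apply the theorem to the vectors $\mathbf G^{-1/2}\mathbf t_i$ with these indices. We obtain a $k$-set $S$ with $\sum_{i\in S}\mathbf t_i\mathbf t_i^{\rm T}\preceq C\mathbf G$. Evaluating both sides on tensor products of unit vectors shows that the restriction $\cB'$ of this mode to $S$ satisfies
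\[
\|\cB'\|_2^2\le C\big(\delta\|\cB\|_2^2+F/d\big).
\]
Also $\|\cB'\|_{\rm F}^2\le2\delta F$. Applying this step to the $m$ modes in turn proves the proposition.\qed

\end{document}
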